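# Thunder on Correlated Features: a Sharp Coherence Threshold for Batch Recruiting

Claude

*Autonomous unpublished manuscript*

## Abstract

Active incremental LASSO solvers such as Thunder recruit features in batches proportional to the current active set. We ask how much correlation between features this rule can tolerate. For a solution with $k$ nonzeros, recruiting one feature at a time finishes in $k$ rounds at mutual coherence of order $1/k$. We show that Thunder needs coherence of order $(2/3)^k$, and we determine the threshold up to a factor $1+o(1)$. Below the threshold, it finishes in $k$ rounds. Above it, the number of rounds can be exponential in the number of features, and deciding whether a given feature is ever recruited is PSPACE-complete. A simple filter on the batch restores the $1/k$ tolerance.

## 1 Introduction

Let $X$ be an $n\times p$ design with unit-norm columns $x_i$, and let $\mathbf y$ be the response. The LASSO problem is

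$$\min_\beta\ \tfrac12\|\mathbf y-X\beta\|_2^2+\lambda\|\beta\|_1. \tag{1}$$

Thunder [1] solves (1) on an active set. It screens out the features that are inactive for this sub-problem, and then enlarges the set by one half. Its complexity bound [1, Theorem 1] depends on the number $H$ of recruitments and the largest active set size $\bar p$, neither of which is known before the run. Its authors remark that correlated features may slow it down, without quantifying the effect.

We measure correlation by the *coherence* $\max_{i\ne j}|x_i^\top x_j|$, and ask how small it must be for the sparsity of the solution to control the run. We begin with the related work and then state the answer.

### 1.1 Greedy and Homotopy Methods

Orthogonal matching pursuit [3] and the homotopy method [4] recover a noiseless $k$-sparse signal in $k$ steps when the coherence is below $1/(2k-1)$. Stable versions appear in [5]. At coherence $M$, a linear dependence needs at least $1+1/M$ columns [6], and a regular simplex attains this bound. Our upper bound adapts the estimates in these papers, and our lower bound uses the simplex.

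### 1.2 Working Set Methods

SAIF [2], the predecessor of Thunder, is shown to terminate by counting possible active sets. The pruning mode of Celer [8] uses a working set twice as large as the current support. Cheng and Wong [9] observe experimentally that doubling overshoots, and they bound the working set of their own method in terms of the requested accuracy. None of these analyses gives a coherence threshold for geometric batches.

### 1.3 Hard Instances for Pivoting Methods

Exponential examples are known for the LASSO path [10] and Wolfe's method [11]. Disser and Mosis [12] relate Wolfe's method to the simplex method and carry a lower bound over to the Lawson–Hanson algorithm. These methods insert one variable at a time.

Predicting a run is PSPACE-complete for certain simplex rules [13, 14] and for all-switches strategy improvement [15]. From [14, 15] we borrow the plan of driving a computation with an exponential clock. The idea of keeping an improving move waiting resembles Friedmann's deceleration lane [16]. The additional difficulty here is that the design must be almost orthogonal and the solution sparse.

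### 1.4 Our Contributions

Let $a_t$ be the size that the active set reaches in round $t$ if nothing is screened. For Thunder, $a_t=\Theta(a_1(3/2)^t)$. For solutions with $k$ nonzeros, we prove the following.

- At coherence at most $1/(a_{k-1}+3k)$, Thunder finishes within $k$ rounds for every $\mathbf y$ and $\lambda$ (Theorem 1).
- At coherence $M=1/(a_{k-1}-k)$, it can take $2^{\Omega(Mp)}$ rounds. Deciding whether it recruits a given feature is PSPACE-complete, and even an exponential-factor estimate of $H$ is PSPACE-hard (Theorem 2).
- Recruiting single features, or filtering each batch, tolerates coherence $1/(4k-1)$ (Corollary 1).

For example, take $k=10$ and the initial size $a_1=50$ used in [1]. Coherence $1/1325$ guarantees at most ten rounds, while coherence $1/1285$ permits exponentially many. The filtered rule tolerates $1/39$.

## 2 Methodology

Fix an initial size $a_1\ge1$ and a rational growth rate $\alpha\in[1/2,1]$. The set $\mathcal A_1$ holds the $a_1$ features with the largest $|x_i^\top\mathbf y|$. Round $t$ solves (1) restricted to $\mathcal A_t$, giving $\beta_t$. The *violation* of feature $i$ is

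$$g_i=|x_i^\top(\mathbf y-X\beta_t)|-\lambda .$$

If no violation is positive, then $\beta_t$ is optimal and the run ends. Otherwise two operations follow.

**Feature Screening**: *Remove from $\mathcal A_t$ all features with $g_i<0$, leaving $\mathcal S_t$.*

**Feature Recruiting**: *Form $\mathcal A_{t+1}$ by adding to $\mathcal S_t$ the $\lceil\alpha|\mathcal S_t|\rceil$ other features with the largest $g_i$. Ties are broken by index.*

For $\alpha=1/2$, this is Algorithms 1–2 of [1] with exact sub-problem solutions and ranking over the whole remaining set. The sampled acceptance test of [1] can then delay a batch but cannot change it, so we omit it. The value $\alpha=1$ gives the doubling rule with ranking by the residual. We call the method Thunder for every $\alpha$.

We count $H$ with multiplicity and include $\mathcal A_1$. As in [1], $\bar{\mathcal A}$ is the set of features with zero violation at the optimum. Define

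$$a_0=0,\qquad a_{t+1}=a_t+\lceil\alpha a_t\rceil\quad(t\ge1).$$

Then $|\mathcal A_t|\le a_t$ and $a_1\le a_t/(1+\alpha)^{t-1}\le a_1+2$.

### 2.1 The Sub-problem on a Small Active Set

**Lemma 1** *Let $\beta^*$ solve (1) with at most $k$ nonzeros. Let $\beta$ solve the sub-problem on a set $\mathcal A$ with $|\mathcal A|\le D$. Suppose the coherence is at most $M=1/(D+3k)$ and $\Delta=\max_{i\notin\mathcal A}|\beta_i^*|>0$. Then:*

*a) Every $i\in\mathcal A$ with $|\beta_i^*|>\Delta/3$ survives screening.*

*b) The largest violation is positive, and any feature attaining it has $|\beta^*_i|>\Delta/3$.*

*c) Every feature with $\beta_i^*=0$ has less than half the largest violation.*

**Proof**: Put $e=\beta^*-\beta$ and $c(\beta)=X^\top(\mathbf y-X\beta)$. Then

$$c_i(\beta)-c_i(\beta^*)=e_i+\zeta_i,\qquad |\zeta_i|\le M(\|e\|_1-|e_i|).$$

For $i\in\mathcal A$, monotonicity of the subdifferential of $|\cdot|$ gives $(e_i+\zeta_i)e_i\le0$. Hence $|e_i|\le|\zeta_i|$, so $|e_i|\le E:=M\|e\|_1/(1+M)$. Summing over all coordinates,

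$$(1+1/M)E=\|e\|_1\le DE+k\Delta .$$

Thus $E<\Delta/3$, which proves a).

A missing feature $j$ with $|\beta_j^*|=\Delta$ has $g_j\ge\Delta-|\zeta_j|\ge(1+M)(\Delta-E)$. Every $i\notin\mathcal A$ has $g_i\le(1+M)(|\beta_i^*|+E)$, and every $i\in\mathcal A$ has $g_i\le 0$. Together with $E<\Delta/3$, these bounds give b) and c). $\square$

### 2.2 Latch Machines

For the lower bound we need a model of computation that recruiting and screening can execute. A *latch machine* has gates $1,\dots,J$ and a configuration $q\in\{0,1\}^J$. It is specified by integer affine functions of $q$:

- triggers $f_1,\dots,f_J$ and a halting test $f_0$;
- inhibitors $d_1,\dots,d_J$, where $d_j$ depends only on $q_1,\dots,q_{j-1}$;
- a parity function $\pi$.

Gate $j$ is *closed* if $q_j=1$, and *ready* if $q_j=0$ and $d_j(q)=0$. A ready gate *fires* if $f_j(q)\ge1$. The next configuration $q'$ is computed in the order $j=1,\dots,J$:

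$$q'_j=1\iff (j\text{ is closed or fires in }q)\ \text{ and }\ d_j(q')=0. \tag{2}$$

The machine starts at $q^0=0$ and halts at the first $T$ with $f_0(q^T)\ge1$. We require $1\le T<\infty$. For $s\le T$ we also require $d_j(q^s)\ge0$ and $\pi(q^s)=s\bmod2$.

**Lemma 2** *There is a PSPACE-complete language with the following property. From a word one can compute in polynomial time an integer $m$, at least the word's length, and a latch machine with $O(m)$ gates, one of them called $Z$. If the word is in the language, then $T\le2^{m/2}$ and $Z$ is ready in $q^T$. Otherwise $T=2^m-1$ and $Z$ is never ready.*

**Proof**: The standard encoding of a linear-space Turing machine gives a fixed cellular automaton, with a rule $\Sigma^3\to\Sigma$, for which the following problem is PSPACE-complete. Given a ring of $L$ cells, does cell 1 ever hold the accepting symbol? If it does, this happens within $|\Sigma|^L-1$ steps. Take $m=2\lceil L\log_2|\Sigma|\rceil$. We list the gates in order.

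*Counter.* For $\ell=m-1,\dots,0$, take gates $u_\ell,u'_\ell$. Write $\chi_\ell=u_\ell+u'_\ell$ and $\chi_m=0$. The inhibitors of $u_\ell$ and $u'_\ell$ are $\chi_{\ell+1}$ and $1-\chi_{\ell+1}$. Both have the trigger $1-\sum_{i<\ell}(1-\chi_i)$.

In each step the lowest zero bit is set, and the higher bits stay unchanged. Each lower bit sees the bit above it flip. Its closed gate is therefore cleared, while its other gate was inhibited and could not fire. So $\chi$ is the binary expansion of the time $s$, and we take $\pi=\chi_0$. The indicators of $s\equiv0,1,2,3\pmod4$ are the affine functions

$$1-\chi_1-u_0,\qquad u_0,\qquad \chi_1-u_0',\qquad u_0'.$$

*Start.* One gate has inhibitor $0$ and trigger $1$, so $1-q_{\rm start}$ indicates $s=0$.

*Tape.* For each bank $\phi\in\mathbb Z_4$, cell $i$ and triple $\sigma=(\sigma_{-1},\sigma_0,\sigma_1)\in\Sigma^3$, take a gate $(\phi,i,\sigma)$. Its inhibitor is the indicator of $s\equiv\phi+1$. Let $N_{\phi,i}(a)$ be the sum of $q_{\phi,i,\sigma}$ over the triples that the rule maps to $a$. The trigger of $(\phi,i,\sigma)$ is

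$$\sum_{r=-1}^1N_{\phi-1,i+r}(\sigma_r)-2 .$$

We add $3(1-q_{\rm start})$ to it if $\phi=1$ and $\sigma$ is the initial neighborhood of cell $i$. By induction, at time $s\ge1$ bank $s\bmod4$ records the neighborhoods after $s-1$ automaton steps, and the other banks are empty.

*Output.* Let $\mathrm{acc}\in\{0,1\}$ be the sum of $q_{\phi,1,\sigma}$ over all $\phi$ and all $\sigma$ with $\sigma_0$ accepting. Give $Z$ the inhibitor $1-\mathrm{acc}$ and the trigger $0$. Set

$$f_0=1-\sum_{\ell<m}(1-\chi_\ell)+m\cdot\mathrm{acc}.$$

The machine halts when the automaton accepts or the counter is full. $\square$

### 2.3 Running a Machine by Recruiting and Screening

A *system* $(\Gamma,b)$ consists of a positive definite Gram matrix and a vector of offsets. Its violations at $\beta\ge0$ are $g=b-\Gamma\beta$. These are the violations of (1) when $X^\top X=\Gamma$, $X^\top\mathbf y=\lambda\mathbf1+b$ and $\lambda$ is large.

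A set $S$ is a *state* if the vector supported on $S$ with $g_S=0$ is positive on $S$ and has $g_i\ne0$ outside $S$. Its *violators* are the features with $g_i>0$. A *trace* is a sequence of states $S_0=\emptyset,\dots,S_\tau$ whose violator sets $V_t$ are nonempty for $t<\tau$ and satisfy

$$S_{t+1}\subseteq S_t\cup V_t,\qquad V_{t+1}\cap(S_t\cup V_t)=\emptyset,\qquad V_\tau=\emptyset. \tag{3}$$

By the KKT conditions, $S_{t+1}$ is then the support of the solution on $S_t\cup V_t$.

**Lemma 3** *Given a latch machine, an even $W\ge2$ in unary and a rational $\delta>0$, one can compute in polynomial time a rational system with unit diagonal. Its features are $F_1,\dots,F_W$, $U_0,U_1$, and pairs $G_j^\pm$ for $0\le j\le J$. It has a trace with $\tau=W+2T+2$ such that:*

*a) For $t<W$, the set $V_t$ consists of $F_{t+1}$ and one of $G_0^\pm$. For $W\le t<\tau$, the state $S_t$ contains every $F_i$, and $V_t$ contains at most one $U_e$ and at most one member of each pair.*

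*b) For $j\ge1$, the feature $G_j^+$ lies in some $V_t$ if and only if gate $j$ is ever ready.*

*c) $S_\tau=\{G_0^+,G_0^-\}$. The feature $G_0^-$ has a negative offset and lies in no earlier state.*

*d) Off-diagonal entries of $\Gamma$, except those joining a pair, are at most $\delta$ in magnitude. Also $\|b\|_\infty\le\delta\psi$, where $\psi$ is the coefficient of $G_0^-$ in $S_\tau$.*

The proof is in Appendix-A.

## 3 Convergence Analysis

### 3.1 Complexity below the Threshold

**Theorem 1** *Suppose (1) has a solution with at most $k$ nonzeros, $k\ge1$, and the coherence is at most $1/(a_{k-1}+3k)$. Then Thunder ends within $k$ rounds, and $\bar p\le H\le a_k$.*

**Proof**: Let $\mathcal A_0=\emptyset$ and $\Delta_t=\max_{i\notin\mathcal A_t}|\beta^*_i|$. The run ends once $\Delta_t=0$.

While $\Delta_t>0$ and $t\le k-1$, Lemma 1 applies with $D=a_{k-1}$. Screening removes no feature with $|\beta_i^*|>\Delta_t/3$, so $\Delta_{t+1}\le\Delta_t$. The top-ranked feature $i_t\notin\mathcal A_t$ enters $\mathcal A_{t+1}$ and has $|\beta^*_{i_t}|>\Delta_t/3$. Since $\Delta_t$ never increases, $i_t$ survives every screening up to round $k-1$.

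If the run reaches round $k$, then $\mathcal A_k$ contains $k$ distinct features of the support, so $\Delta_k=0$. The batch sizes sum to at most $a_k$. $\square$

The following filter is the weak selection rule of Blumensath and Davies [7], applied to violations.

**Feature Filtering**: *Drop from each batch, including $\mathcal A_1$, the features with less than half the largest violation.*

**Corollary 1** *Suppose (1) has a solution with at most $k$ nonzeros and the coherence is at most $1/(4k-1)$. Then Thunder with filtering ends within $k$ rounds with $\bar p\le k$. So does the method that starts from one feature and recruits one per round.*

**Proof**: Repeat the proof of Theorem 1 with $D=k-1$. Single recruiting has $|\mathcal A_t|\le t$. With filtering, Lemma 1c) inductively keeps $\mathcal A_t$ inside the support of $\beta^*$, so $|\mathcal A_t|\le k-1$ until the run ends. $\square$

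### 3.2 Complexity above the Threshold

In this subsection, fix $k\ge2$ with $a_{k-1}\ge k+2$, and put $M=1/(a_{k-1}-k)$. Call an instance of (1) *admissible* if its data are rational, its columns have unit norm, its coherence is at most $M$, and it has a unique solution with support $\bar{\mathcal A}$ of size $k$.

**Lemma 4** *From a latch machine one can compute in polynomial time an admissible instance with $p=O(k+J/M)$ on which Thunder takes exactly $k+W+2T+1$ rounds, where $W=O(J/M)$. For each gate, the instance has a designated feature that is recruited if and only if that gate is ever ready.*

The proof is in Appendix-B. Each of the first $k-1$ batches contains one true feature and is otherwise filled with vertices of a nearly regular simplex. The simplex is completed in round $k-1$, where it displaces the newest true feature. The two true features now missing are recruited and screened alternately until the machine halts.

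**Theorem 2** *There is an absolute constant $c>0$ such that the following hold for admissible instances.*

*a) For infinitely many $p$, Thunder can take at least $2^{cMp}$ rounds.*

*b) Deciding whether Thunder ever recruits a given feature is PSPACE-complete.*

*c) Approximating $H$, or the number of rounds, within a factor $2^{cMp}$ is PSPACE-hard.*

**Proof**: Each round is a rational convex quadratic program, and only the active set is carried to the next round. The run can therefore be simulated in polynomial space.

Apply Lemma 4 to the machine of Lemma 2. The feature designated for $Z$ proves b). For large $m$ we have $p\le Cm/M$ with an absolute constant $C$. A negative instance takes at least $2^m$ rounds, which gives a). A positive instance takes at most $2^{m/2+1}+O(m/M)$ rounds.

Finally, $H$ lies between the number of rounds and $p$ times that number. So for large $m$, both quantities differ by a factor of at least $2^{m/3}$ between the two cases. Any $c<1/(6C)$ gives c). $\square$

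**Remark 1** *Let $M^*(k)$ be the supremum of the coherence levels at which the number of rounds is bounded over all instances with $|\bar{\mathcal A}|=k$. Theorems 1 and 2 give*

$$a_{k-1}-k\ \le\ 1/M^*(k)\ \le\ a_{k-1}+3k .$$

*Thus $M^*(k)=(1+o(1))/a_{k-1}$. For fixed $a_1$, this is $\Theta((2/3)^k)$ at $\alpha=1/2$ and $\Theta(2^{-k})$ for doubling. When $a_{k-1}\ge5k-1$, both methods of Corollary 1 solve every admissible instance within $k$ rounds.*

**Remark 2** *The exponential bound on $\bar p$ in Theorem 1 is needed at every positive coherence. Steps 1–4 of Appendix-B remain valid with any larger simplex size $\nu$ and $M=1/(\nu-1)$. They give $|\bar{\mathcal A}|=k$ and $|\mathcal A_{k-1}|=a_{k-1}$.*

## 4 Discussion

The threshold has a geometric explanation. Geometric batches can reach size $a_{k-1}$ while one true feature is still missing, and about $1/M$ features suffice to form a nearly dependent set. The guarantee fails when these two sizes meet.

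The results have three limitations.

- They concern the squared loss with exact sub-problem solutions. The comparisons used in the lower bound are strict, apart from ties between interchangeable features. The same behavior therefore occurs if batches are accepted only at a sufficiently small dual radius.
- They do not model recruiting from a stale first remaining set in the bi-level variant of [1].
- The hard designs are incoherent but globally ill-conditioned, and their responses are adversarial. They do not predict the behavior on typical data, and we report no experiments.

## 5 Conclusions

We located the inverse coherence threshold of Thunder's recruiting rule within an additive $4k$. Below the threshold, the solver has the $k$-step property of greedy methods. Above it, the solver can execute arbitrary polynomial-space computations, so the parameter $H$ of its complexity bound cannot be estimated in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. Filtering each batch raises the tolerated coherence from exponentially small to $1/(4k-1)$.

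## Appendix-A. Proof of Lemma 3

We use two standard facts to control bit lengths.

- **(R1)** A nonzero integer polynomial with coefficients at most $C$ in magnitude has no root in $(0,1/(2C))$.
- **(R2)** The nonzero minors of a rational matrix of bit size $B$ have magnitudes between $2^{-\mathrm{poly}(B)}$ and $2^{\mathrm{poly}(B)}$. They keep their signs under perturbations of size $2^{-\mathrm{poly}(B)}$.

**The features.** Let $\xi$ have the coordinates

$$q_0,\ w_1,\dots,w_W,\ q_1,\dots,q_J,\ v_0,v_1,\ h_0,\dots,h_J,$$

in this order. Write $q=(q_1,\dots,q_J)$ and $w_0=1$. Define an off signal and a clock by

$$o=q_0+1-w_W,\qquad \kappa=1-v_0-v_1+\sum_{i=1}^W(-1)^iw_i .$$

Choose an integer $K\ge2+|2f_j(q)-2|$ for all $0\le j\le J$ and all binary $q$. Each feature is an affine function of $\xi$, whose value will be its violation:

$$\begin{aligned}
F_i&=2w_{i-1}-1-2q_0-w_i,\\
U_e&=(-1)^e(1-2\pi(q))-2o-v_e,\\
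G_0^\pm&=1-q_0\pm\big(K\kappa+2f_0(q)-2-h_0\big),\\
G_j^\pm&=1-q_j-3K(d_j(q)+o)\pm\big(K\kappa+2f_j(q)-2-h_j\big)\qquad(j\ge1).
\end{aligned}$$

Write this list as $b-A\xi$. Replacing each pair by its half-sum and half-difference makes $A$ triangular with unit diagonal, so $A$ is invertible.

Give the $\ell$-th coordinate the weight $\epsilon^{2\ell}$, and let $\Omega$ be the diagonal matrix of weights. Set $\Gamma=A\Omega^{-1}A^\top$. Then $b-\Gamma\beta=b-A\xi$ whenever $\Omega\xi=A^\top\beta$.

**The limit $\epsilon\to0$.** This is a layered least squares limit [17]. We consider only sets $S$ in which $G_j^-\in S$ implies $G_j^+\in S$. The members of $S$ *own* coordinates as follows:

- $F_i$ owns $w_i$, and $U_e$ owns $v_e$;
- a lone $G_j^+$ owns $h_j$;
- a full pair owns $q_j$ through its half-sum and $h_j$ through its half-difference.

The equations $g_S=0$ then read $\xi_\ell=\varphi_\ell(\xi_1,\dots,\xi_{\ell-1})$ for the owned $\ell$, with $\varphi_\ell$ affine. Write the multiplier of this equation as $\epsilon^{2\ell}\mu_\ell$, and put $\mu_\ell=0$ for unowned $\ell$. The condition $\Omega\xi=A^\top\beta$ becomes

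$$\xi_\ell=\mu_\ell-\sum_{\text{owned }r>\ell}\epsilon^{2(r-\ell)}\mu_r\,\partial_\ell\varphi_r .$$

At $\epsilon=0$ the combined linear equations have a unique solution. It has $\mu=\xi$, the unowned coordinates vanish, and the owned ones are determined in order. The solutions for $\epsilon>0$ converge to this *limit point*.

The coefficient of a feature outside a full pair is its multiplier. The coefficients of a full pair are half the sum and half the difference of the multipliers for $q_j$ and $h_j$, and the one for $q_j$ dominates when $q_j>0$. Hence $S$ is a state for small $\epsilon$ provided that, at the limit point:

- all owned $w_i$, $v_e$ and $q_j$ are positive;
- $h_j>0$ for each lone $G_j^+$;
- all features outside $S$ are nonzero.

Its violators can then be read from the limit point.

**The trace.** For $s\le T$, regard gate $0$ as ready, and as firing when $f_0(q^s)\ge1$. A gate $j\ge1$ with $d_j+o\ge1$ and $q_j=h_j=0$ has $G_j^\pm<1-3K+2K<0$ for $\kappa\in\{0,1\}$. We need not mention such gates again.

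*Time $t<W$.* Take $S_t=\{F_1,\dots,F_t\}$. Then $w_1=\dots=w_t=1$, and all other coordinates vanish. So $F_{t+1}=1$, the later $F_i$ equal $-1$, and $o=1$ makes both $U_e$ negative. For even $t$ we have $\kappa=1$ and $G_0^+>0>G_0^-$. For odd $t$ we have $\kappa=0$, and $f_0(0)\le0$ gives $G_0^->0>G_0^+$.

*Time $W+2s$, for $0\le s\le T$.* Take all $F_i$ and the pairs of the gates closed in $q^s$. Closed gates have $d_j(q^s)=0$ by (2). The limit point therefore has $w=\mathbf1$, $q=q^s$, $o=0$ and $\kappa=1$. With $e=s\bmod2$, we get $U_e=1$ and $U_{1-e}=-1$. A ready gate has $G_j^\pm=1\pm(K+2f_j-2)$, so $G_j^+>0>G_j^-$. The violators are $U_e$ and the $G_j^+$ of the ready gates.

*Time $W+2s+1$.* Add $U_e$ and the $G_j^+$ of the firing gates. Now $v_e=1$ and $\kappa=0$. A firing gate has $h_j=2f_j-1>0$ and $G_j^-=2$. Any other ready gate has $G_j^+=2f_j-1<0$ and $G_j^-=3-2f_j>0$. The violators are the $G_j^-$ of the ready gates.

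*Time $W+2T+2$.* Take $\{G_0^+,G_0^-\}$. Then $q_0=1$, the vectors $w,q,v$ vanish, and $o=2$. Every other feature is negative.

Conditions (3) follow directly from this list, except in the step from $W+2s+1$ to $W+2s+2$ with $s<T$. Consider that step.

- A gate closed in $q^{s+1}$ was closed or fired in $q^s$, so both its features lie in $S_t\cup V_t$.
- If $G_j^+\in S_t\cup V_t$, then $j$ was closed or fired. By (2) it is closed or inhibited in $q^{s+1}$, so $G_j^+\notin V_{t+1}$.
- The remaining new violator $U_{1-e}$ is not in $S_t\cup V_t$.

This proves (3), and parts a)–c).

**Normalization.** Multiplying a feature and its offset by a positive number preserves the trace. Multiply each feature by $\epsilon^\ell$, where $\ell$ is the position of its last coordinate ($w_i$, $v_e$ or $h_j$). Its row of $A\Omega^{-1/2}$ then tends to a signed coordinate vector, and only the two members of a pair share a coordinate. All offsets tend to zero, while

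$$\psi\sim\tfrac12\,\epsilon^{2-\ell(h_0)}\to\infty .$$

So d) holds for small $\epsilon$, with a factor 2 to spare.

By Cramer's rule, each requirement above is a sign condition on a rational function of $\epsilon$ whose coefficients have polynomial bit length, uniformly over all states. By (R1), some $\epsilon=2^{-\mathrm{poly}}$ meets all of them.

Finally, rescale by rational factors so that the diagonal of $\Gamma$ lies within $2^{-\mathrm{poly}}$ below 1, and raise it to 1. By (R2), this preserves the trace and d). $\square$

## Appendix-B. Proof of Lemma 4

Put $\nu=a_{k-1}-k+1=1+1/M$. Let $N$ be the least perfect square with $N\ge1/M$, and let $W=2(JN+2)$. Let $\rho\in(0,M]$ be a sufficiently small rational, depending only on $k$ and $\nu$. Apply Lemma 3 with $\delta=\rho^2$, and view its features as linearly independent unit vectors.

**Step 1: splitting the pairs.** For $j\ge1$, replace each $x=G_j^\pm$ by $N$ copies $x/\sqrt N+s_r$. The vectors $s_r$ lie in a new orthogonal subspace for each $x$ and have Gram matrix $I-\mathbf{11}^\top/N$, so they sum to zero. Divide the offset by $\sqrt N$.

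Giving each copy the coefficient $\beta_x/\sqrt N$ reproduces $\beta_xx$, and each copy then has violation $g_x/\sqrt N$. The trace therefore persists, with the copies moving together. All inner products between distinct features are now at most $M$ in magnitude, except between $G_0^+$ and $G_0^-$. We call this system the *core* and write $\hat g$ for its violations.

**Step 2: the true features and the simplex.** Take orthonormal vectors $e_1,\dots,e_{k-1}$ orthogonal to the core. Choose positive rationals $\eta\le M$ and $\bar\eta$ with $\eta^2+\bar\eta^2=1$. Define

$$z_i=e_i\ \ (i\le k-2),\qquad z_{k-1}=\bar\eta e_{k-1}+\eta G_0^-,\qquad z_k=G_0^+ .$$

The feature $z_{k-1}$ replaces $G_0^-$. Thus the core coefficient of $G_0^-$ is $\eta$ times the coefficient of $z_{k-1}$.

Add $\nu$ *simplex features* $\rho\sum_ie_i+s'_j$. The $s'_j$ lie in another orthogonal subspace and have Gram matrix

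$$R\,(I-\mathbf{11}^\top/\nu),\qquad R=\big(1-(k-1)\rho^2\big)\frac{\nu}{\nu-1}\in[\tfrac12,2].$$

Two simplex features have inner product $-M+(k-1)(1+M)\rho^2$. All features are linearly independent unit vectors, and the coherence is at most $M$.

For numbers $\Lambda_i$ chosen below, let $r_i=\Lambda_i-\langle e_i,X\beta\rangle$. Choose the offsets so that the violations are:

- $r_i$ for $z_i$ with $i\le k-2$;
- $\bar\eta r_{k-1}+\eta\hat g(G_0^-)$ for $z_{k-1}$;
- $\rho\sum_ir_i-\langle s'_j,X\beta\rangle$ for the simplex features;
- $\hat g$ for the rest of the core.

To choose the $\Lambda_i$, start from the final core state. Lower the coefficient of $G_0^-$ to $(1-\sigma)\psi$, and adjust that of $G_0^+$ to keep its violation zero. For small $\sigma>0$, both coefficients stay positive and all other core features keep negative violations. The feature $G_0^-$ acquires the violation

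$$g^\circ=\sigma\psi\big(1-\langle G_0^+,G_0^-\rangle^2\big)>0 .$$

Set

$$\Lambda_{k-1}=\frac{\bar\eta}{\eta}(1-\sigma)\psi-\frac{\eta}{\bar\eta}\,g^\circ,\qquad \Lambda_i=\rho^{-2}\Lambda_{i+1}.$$

Since $\eta\le1/2$, we have $\Lambda_{k-1}\ge\psi$ for small $\sigma$. All core offsets are therefore at most $\rho^2\Lambda_{k-1}$ in magnitude.

Use these two core coefficients, and give $z_i$ the coefficient $\Lambda_i$ for $i\le k-2$. Then $r_{k-1}=-\eta g^\circ/\bar\eta<0$. All $z_i$ have violation zero, and every other violation is negative. This is the unique solution, and $\bar{\mathcal A}=\{z_1,\dots,z_k\}$.

**Step 3: padding and the response.** Double the number of features by adding unit vectors orthogonal to each other and to everything else. Give them a negative offset smaller in magnitude than every nonzero violation in the states of Step 5. These *padding* features rank just after the violators, and they are screened at once if recruited. In those states, any batch with room for all violators consists of the violators and padding.

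Let $(\Gamma,b)$ be the resulting rational system, and take $\lambda$ larger in magnitude than every violation that occurs. By (R2), the numbers $\sigma$, $\lambda$ and the padding offset need only polynomially many bits.

Compute an $LDL^\top$ factorization of $\Gamma$. Write each pivot $u/v=uv/v^2$ as a sum of rational squares, using the binary expansion of $uv$. This gives a rational $X$ with $X^\top X=\Gamma$. Set $\mathbf y=X\Gamma^{-1}(\lambda\mathbf1+b)$. The instance is admissible, and $p=O(k+J/M)$.

**Step 4: the first $k-1$ batches.** We claim that, for $t\le k-1$, the set $\mathcal A_t$ consists of $z_1,\dots,z_t$ and $a_t-t$ simplex features. This holds for $\mathcal A_0=\emptyset$. Assume it for some $t\le k-2$, and write $j=a_t-t$.

First, $j<\nu$. This is clear for $k=2$. For $k\ge3$, the bound $a_{k-1}\ge5$ forces $a_{k-2}\ge3$, hence $a_{k-1}-a_{k-2}\ge2$. Since $a_t-t$ is nondecreasing, $j<\nu$ follows.

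Give the active simplex features equal coefficients with sum $\gamma$, and give $z_i$ the coefficient $\Lambda_i-\rho\gamma$ for $i\le t$. Take $\gamma=0$ if $j=0$. Otherwise take

$$\gamma=\frac{\rho\sum_{i>t}\Lambda_i}{(k-1-t)\rho^2+R(1/j-1/\nu)}\in\big(0,\ 4\nu^2\rho\Lambda_{t+1}\big].$$

All active features then have positive coefficients and zero violation. So this vector solves the sub-problem, and nothing is screened.

For $i>t$ we have $r_i=\Lambda_i-\rho\gamma$. An inactive simplex feature has violation $\rho\sum_{i>t}r_i+\gamma R/\nu$. In units of $\Lambda_{t+1}$, the violations are as follows, with constants depending only on $k$ and $\nu$.

| Feature | Violation |
|---|---|
| $z_{t+1}$ | at least $\sqrt3/2-O(\rho^2)$ |
| inactive simplex features | $\Theta(\rho)$ |
| all other inactive features | at most $O(\rho^2)$ |

For small $\rho$, the next batch is $z_{t+1}$ together with $a_{t+1}-a_t-1$ simplex features. Enough of these remain because $a_{t+1}-t-1\le\nu$. This proves the claim.

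**Step 5: the remaining rounds.** The set $\mathcal A_{k-1}$ consists of $z_1,\dots,z_{k-1}$ and the whole simplex.

For $t<\tau$, extend the core state $S_t$ by giving each simplex feature the coefficient $\Lambda_{k-1}/(\rho\nu)$, and $z_i$ the coefficient $\Lambda_i-\Lambda_{k-1}$ for $i\le k-2$. By Lemma 3c), $z_{k-1}$ has coefficient zero, so every $r_i$ vanishes. The extension is therefore a state with the same violators as $S_t$, where $z_{k-1}$ stands for $G_0^-$.

Since $G_0^-$ has a negative offset, round $k-1$ produces the extension of $S_0$. From then on, each batch has room for all violators, by Lemma 3a):

- For $t<W$, there are two violators, and the support has at least $k-2+\nu\ge3$ features.
- For $W\le t<\tau$, there are at most $JN+2=W/2$ violators, and the support has at least $W$ features.

By Step 3 and (3), round $k-1+t$ produces the extension of $S_t$ for every $t<\tau$. The next active set contains $z_1,\dots,z_k$, so the run ends in round $k-1+\tau=k+W+2T+1$.

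For $j\ge1$, the copies of $G_j^+$ are not recruited in Step 4. Afterwards they are recruited exactly when they are violators. By Lemma 3b), any one of them serves as the designated feature for gate $j$. $\square$
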